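\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage{enumerate}
\usepackage{endnotes}
\let\footnote=\endnote
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\RV}{\mathrm{RV}}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\eps}{\varepsilon}

\title{Model-free bounds for variance swaps under transaction costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Without frictions, a variance swap is replicated by log contracts and a constant amount invested in the stock. We find the range of prices that replaces this identity when the stock has a relative bid-ask spread $\eps$. No model is assumed, European options of the swap's maturity trade without costs, and variance is measured over $n$ fixings in the sense of Bondarenko and Neuberger. We prove pricing-hedging duality for every $n$ and $\eps$. As $n\to\infty$ with $\kappa\approx\eps\sqrt n$ bounded, the best price bounds are $v+\kappa^2/2\pm\kappa B(\kappa)+o(\kappa)$. Here $v$ is the frictionless price, $B(\kappa)$ is the value of a martingale transport problem, and $B(0)$ is an explicit integral over strikes. If the log contract is the only option used, the limiting bounds are explicit and their square roots are $\kappa$ apart. If $\kappa\to\infty$, the bounds become trivial. For smiles with moments of all real orders, the same limits hold for squared log returns, provided the usual cubic hedging error is tolerated.
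\end{abstract}

\section{Introduction}\label{sec:intro}

\begin{quote}
{\it L'esp\'erance math\'ematique du sp\'eculateur est nulle.}
\flushright{Louis Bachelier\footnote{In ``Th\'eorie de la sp\'eculation'', 1900.}}
\end{quote}

The variance swap is the standard example of a path-dependent claim that can be priced without a model. A short position in two log contracts, combined with two currency units kept in the stock, pays the realized variance \citep{neu94}. The price $v$ of the static leg can be read off from quoted options, which is the principle behind the VIX. The dynamic leg, however, has to be rebalanced as the price moves, and its trades cross the bid-ask spread $\eps$.

\citet[Section 3.2.2]{may} takes up this hedging problem under proportional costs. In his Black-Scholes setting the payoff of the swap is deterministic. He therefore hedges the log contract, weighs costs against quadratic tracking error in the long run, and arrives at a no-trade region of width proportional to $\eps^{1/3}$. He leaves the finite horizon open, and argues elsewhere in the same paper for strategies with finitely many trades. Behind this analysis lies a more basic question: what remains of the model-free price of variance when trading is costly?

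We answer this question for a finite horizon, finitely many trades and arbitrary price paths, with super-replication as the criterion. The swap has $n$ fixings, and European options of the same maturity trade at time zero without costs. Variance is measured as in \citet{bon} and \citet{neu12}. This makes frictionless replication exact even across jumps, so that any gap between the upper and lower prices $P^+$ and $P^-$ is due to the spread.

First, we show that $P^\pm$ are the extreme prices in models with a shadow price, and that a change of numeraire separates the smile from the motion of the shadow price inside the spread (Theorem \ref{thm:dual}). This holds for every $n$ and $\eps$.

Second, we solve the resulting problem for frequent fixings. Put $\kappa=-\sqrt n\log(1-\eps)\approx\eps\sqrt n$. The main result, Theorem \ref{thm:main}, states that for $n\to\infty$ and bounded $\kappa$,
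\begin{equation}\label{eq:main}
P^\pm=v+\frac{\kappa^2}{2}\pm\kappa B(\kappa)+o(\kappa),\qquad
B(k)=\sup\E\int_0^1\sqrt{\sigma_t^2+k^2/4}\,dt.
\end{equation}
The supremum runs over the volatilities of all It\^o martingales that fit the smile, with maturity normalized to one. The only condition on the smile is $0<v<\infty$. It follows that the frictionless price survives in the limit if and only if $\eps\sqrt n\to0$, and that only the trivial bounds $0$ and $\infty$ remain if $\eps\sqrt n\to\infty$.

Third, we make prices and hedges explicit. If $C(K)$ denotes the call prices, $\Phi$ the standard normal distribution function, and the spot price is one, then the coefficient of the leading term is
\begin{equation}\label{eq:B0}
B(0)=\int_0^\infty\frac{\Phi'(d(K))}{K^2}\,dK,\qquad d(K):=\Phi^{-1}\big(C(K)-KC'(K+)\big).
\end{equation}
Thus the spread of the swap, like its frictionless price, is an integral against $dK/K^2$. For regular smiles and $\kappa\to0$, it is asymptotically optimal to replace the classical option weights $2/K^2$ by $2/K^2\pm\kappa|d'(K)|/K$. If the log contract is the only option used, the bounds are $(\sqrt{v+\kappa^2/4}\pm\kappa/2)^2+o(\kappa)$.

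Sharp model-free bounds for variance swaps are known in frictionless markets, for paths with jumps \citep{hk} and for finitely many strikes \citep{dor}. With proportional costs, \citet{ds} prove a general duality in discrete time, which does not by itself evaluate the bounds. Realized variance is unbounded near zero prices, and we prove the version of duality that we need directly. Spreads of order $n^{-1/2}$ go back to \citet{lel}. The corresponding limits of super-replication prices were found by \citet{kus} for binomial models, and by \citet{bdg} for uncertain but bounded returns. These limit theorems concern payoffs that are continuous in the path, for which the stock and its shadow price become indistinguishable. Their realized variances, in contrast, differ at order one. Moreover, our returns are unrestricted and the terminal law is prescribed.

Our proof borrows two ideas besides Kusuoka's scheme of weak convergence. One is to maximize a covariance with prescribed marginals and then apply the central limit theorem, as \citet{dm98,dm10} does for the maximal variation of a martingale. The other is the change of numeraire in martingale transport \citep{clm}. The problem $B(0)$ itself is known. It is the geometric form \citep{blo,bpr} of the martingale Benamou--Brenier problem of \citet{bbhk}, which is solved by the Bass martingale. Its role as the spread of a variance swap, and formula \eqref{eq:main}, appear to be new.

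\subsection*{Program of Paper}
Section \ref{sec:model} describes the market, hedges and pricing models. Section \ref{sec:results} has three parts. Section \ref{sec:exact} gives the exact bounds and Section \ref{sec:limit} their asymptotics. Section \ref{sec:explicit} treats the log contract alone, the full smile, and the market convention of squared log returns. Section \ref{sec:disc} interprets the findings and states their limits.

\section{Materials and Methods}\label{sec:model}

Cash earns no interest. At the fixing dates $i=0,\dots,n$, where $n\ge2$, the stock has ask price $S_i>0$ and bid price $(1-\eps)S_i$, with $\eps\in(0,1)$. Every path with $S_0=1$ is possible. We write
\[
h=-\log(1-\eps),\qquad \kappa=h\sqrt n,\qquad R_i=\frac{S_i}{S_{i-1}}-1,\qquad r_i=\log\frac{S_i}{S_{i-1}}.
\]
With $\ell(r)=2(e^r-1-r)=r^2+O(r^3)$, the floating leg of the swap pays
\begin{equation}\label{eq:RV}
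\RV=\sum_{i=1}^n\ell(r_i)=-2\log S_n+2\sum_{i=1}^nR_i\ \ge0 .
\end{equation}
The smile is a probability measure $\mu$ on $(0,\infty)$ with mean one. A claim $f(S_n)$, with $f$ real-valued, Borel and $\mu$-integrable, costs $\int f\,d\mu$. In particular, $C(K)=\int(s-K)^+\mu(ds)$. Throughout, $\mu$ is fixed and
\[
v:=-2\int\log s\,\mu(ds)\in(0,\infty).
\]

\begin{definition}
A \emph{hedge} consists of such a claim $f$ and of share holdings $\varphi_0,\dots,\varphi_{n-1}$, where $\varphi_i$ is a Borel function of $(S_0,\dots,S_i)$. Its terminal value is\footnote{The initial position is free of charge, as it can be taken through a forward contained in $f$. The final position is valued at the last fixing.}
\[
w(f,\varphi)=f(S_n)+\sum_{i=0}^{n-1}\varphi_i(S_{i+1}-S_i)-\eps\sum_{i=1}^{n-1}S_i(\varphi_i-\varphi_{i-1})^- .
\]
The upper and lower prices of a payoff $F$ are
\[
P^+(F)=\inf\Big\{\int f\,d\mu:\ w(f,\varphi)\ge F\text{ on all paths}\Big\},\qquad P^-(F)=-P^+(-F).
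\]
We abbreviate $P^\pm=P^\pm(\RV)$.
\end{definition}

A quote outside $[P^-,P^+]$ allows a sure profit on every path. The dual objects are the following.

\begin{definition}
A \emph{model} is a probability space with measure $\PP$, a filtration $(\mathcal F_i)_{i\le n}$ with trivial $\mathcal F_0$, and a positive adapted process $S$ with $S_0=\E S_n=1$, whose \emph{shadow price} $M_i=\E[S_n\mid\mathcal F_i]$ satisfies
\[
(1-\eps)S_i\le M_i\le S_i,\qquad 0\le i\le n.
\]
It is \emph{calibrated} if $S_n$ has law $\mu$, and \emph{finite} if its sample space is finite.
\end{definition}

\begin{lemma}\label{lem:weak}
If $F$ is integrable in a calibrated model, then $P^-(F)\le\E F\le P^+(F)$.
\end{lemma}
\begin{proof}
The process $S-M$ vanishes at $0$ and $n$, and $0\le S_i-M_i\le\eps S_i$. Summation by parts therefore gives
\[
w(f,\varphi)\le f(S_n)+\sum_{i=0}^{n-1}\varphi_i(M_{i+1}-M_i).
\]
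If $w(f,\varphi)\ge F$, the last sum has an integrable negative part. A martingale transform in finite discrete time with this property is a martingale \citep{js}. Hence $\E F\le\int f\,d\mu$. The same argument applies to $-F$.
\end{proof}

Let $\nu$ be the law of $1/s$ under $s\,\mu(ds)$, so that $\int x\,d\nu=1$ and $\int x\log x\,d\nu=v/2$. For a random variable $Z$ we define, in terms of quantile functions,
\[
\MC(Z)=\int_0^1F_Z^{-1}(p)F_\nu^{-1}(p)\,dp .
\]
By the Hardy--Littlewood inequality, this is the largest value of $\E[XZ]$ over all couplings of $Z$ with $X\sim\nu$, and the comonotone coupling attains it. We call a family of random variables \emph{sub-Gaussian} if, for one constant $\Gamma$, all of them exceed $t$ in modulus with probability at most $\Gamma e^{-t^2/\Gamma}$.

\begin{lemma}\label{lem:cont}
If a sub-Gaussian sequence $Z^n$ converges in law to $Z$, then $\MC(Z^n)\to\MC(Z)$, and all these numbers are finite.
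\end{lemma}
\begin{proof}
The quantile functions converge almost everywhere. They are dominated by a constant multiple $g(p)$ of $1+\sqrt{-\log(p(1-p))}$. The function $e^g$ is integrable and $xg\le x\log x+e^g$, so $gF_\nu^{-1}$ is integrable. Dominated convergence applies.
\end{proof}

\section{Results}\label{sec:results}

\subsection{Exact Price Bounds}\label{sec:exact}

\subsubsection{The Share Measure}

A \emph{spread process} is an adapted process $U$ with values in $[1,e^h]$ and $U_0=U_n=1$, on a filtered probability space with measure $\QQ$ and trivial $\mathcal F_0$. We associate with it the bounded variables
\begin{equation}\label{eq:A}
a_i=\E_\QQ\Big[\frac{U_i}{U_{i-1}}-1\,\Big|\,\mathcal F_{i-1}\Big],\qquad A=\sum_{i=1}^na_i .
\end{equation}
These objects do not involve the smile.

\begin{lemma}\label{lem:num}
In any model, $U=S/M$ is a spread process under $d\QQ=S_n\,d\PP$, and with $X=1/S_n$,
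\begin{equation}\label{eq:num}
\E_\PP\sum_{i=1}^nR_i=\E_\QQ[XA].
\end{equation}
If the model is calibrated, then $X\sim\nu$ under $\QQ$. Conversely, every spread process, together with any coupling of $A$ and $X\sim\nu$, arises from a calibrated model.
\end{lemma}
\begin{proof}
The process $X_i=1/M_i$ is a $\QQ$-martingale with $X_n=X$. As $\E_\PP[M_i/M_{i-1}]=1$,
\[
\E_\PP R_i=\E_\PP\Big[\frac{M_i}{M_{i-1}}\Big(\frac{U_i}{U_{i-1}}-1\Big)\Big]
=\E_\QQ[X_{i-1}a_i]=\E_\QQ[Xa_i].
\]
This proves \eqref{eq:num}, and the law of $X$ is $\nu$ by definition. For the converse, extend the space and enlarge $\mathcal F_n$ alone, so that it carries $X$ with the desired coupling. This does not change $A$. Put
\[
X_i=\E_\QQ[X\mid\mathcal F_i],\qquad d\PP=X\,d\QQ,\qquad S_i=U_i/X_i .
\]
Then $M_i=1/X_i$ is a $\PP$-martingale within the spread, and $M_n=S_n$ has law $\mu$ under $\PP$.
\end{proof}

\subsubsection{Duality}

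The next lemma turns a bound on expectations into a hedge. It is a variant of the backward construction by concave envelopes used on finite trees, cf.\ \citet{rtz}.

\begin{lemma}\label{lem:hedge}
Let $\eta=\pm1$, let $f:(0,\infty)\to\mathbb R$ be bounded below by an affine function, and put $F=2\eta\sum_iR_i-f(S_n)$. If $\E F\le\beta$ in every finite model, calibrated or not, then there are holdings $\varphi$ with $w(\beta,\varphi)\ge F$ on all paths.
\end{lemma}
\begin{proof}
Fix $i\le n-1$, a history $s=(S_0,\dots,S_i)$ and $m>0$. Let $H_i(s,m)$ be the supremum of $\E F$ over all finite trees of continuations $(S_j,M_j)_{j>i}$ such that $(m,M_{i+1},\dots,M_n)$ is a martingale, $M_n=S_n$, and $M_j\in I_j:=[(1-\eps)S_j,S_j]$ for $j>i$. On such a tree, $\E S_n=m$, $\E S_{i+1}\le e^hm$, and $\E[S_j/S_{j-1}]\le e^h$ for $j\ge i+2$. Hence $H_i$ is finite. It is concave in $m$, because trees can be mixed. It is lower semicontinuous in $s$, as a supremum of continuous functions. By assumption $H_0(1,1)\le\beta$, and trees with a deterministic first step show that
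\begin{equation}\label{eq:dp}
H_i((s,S_i),m)\le H_{i-1}(s,m)\ \text{ for }m\in I_i,\qquad F(s,S_n)\le H_{n-1}(s,S_n).
\end{equation}

Along each path we construct affine functions $L_i$, with slopes $\varphi_i$, such that
\begin{equation}\label{eq:L}
L_i\ge H_i\ \text{ on }(0,\infty),\qquad L_i\le L_{i-1}\ \text{ on }I_i\quad(i\ge1).
\end{equation}
Let $L_0$ be a supporting line of $H_0$ at $m=1$. Given $L_{i-1}$ and $S_i$, let $m_*$ maximize $H_i-L_{i-1}$ on $I_i$. The maximum is nonpositive by \eqref{eq:dp}. By the first order condition, $H_i$ has a supergradient $\varphi_i$ at $m_*$ with $(\varphi_i-\varphi_{i-1})(m-m_*)\le0$ on $I_i$. The corresponding supporting line satisfies \eqref{eq:L}. Conditions \eqref{eq:L} are closed in the triple formed by the history, $L_{i-1}$ and $L_i$, and they are convex in $L_i$. Choosing the solution whose coefficients have least Euclidean norm thus makes $L_i$ a Borel function of the history.

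Evaluating the second inequality in \eqref{eq:L} at the ends of $I_i$ gives
\[
L_i(S_i)\le L_{i-1}(S_i)-\eps S_i(\varphi_i-\varphi_{i-1})^- .
\]
Summing over $i$, we obtain $w(\beta,\varphi)\ge L_{n-1}(S_n)\ge F$.
\end{proof}

\begin{theorem}\label{thm:dual}
For all $n\ge2$ and $\eps\in(0,1)$, the prices $P^+$ and $P^-$ are the supremum and the infimum of $\E\,\RV$ over calibrated models. Moreover,
\begin{equation}\label{eq:exact}
P^\pm=v\pm2\sup_U\MC(\pm A),
\end{equation}
where $U$ runs over all spread processes.
\end{theorem}
\begin{proof}
Fix $\eta=\pm1$ and put $\Pi=\sup_U\MC(2\eta A)$. By \eqref{eq:RV} and Lemma \ref{lem:num}, the supremum of $\E[\eta\RV]$ over calibrated models is $\eta v+\Pi$. In view of Lemma \ref{lem:weak}, it suffices to show that $P^+(2\eta\sum_iR_i)\le\Pi$.

The variable $Y=2\eta\sum_{i\ge2}a_i$ takes values in a compact interval $I$ that depends only on $n$ and $\eps$, and $a_1=\E_\QQ U_1-1$ is constant. For continuous $\psi$ on $I$, let $\psi^*(x)=\max_{y\in I}(xy-\psi(y))$. Kantorovich duality\footnote{The duality for compactly supported marginals suffices. Truncating $X$ at a level $x_0$ changes either side by at most a constant times $\E(X-x_0)^+$.} states that $\MC(Y)=\inf_\psi\{\E_\QQ\psi(Y)+\int\psi^*d\nu\}$. Hence
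\[
\Pi=\sup_U\inf_\psi\Big\{\E_\QQ[2\eta(U_1-1)+\psi(Y)]+\int\psi^*d\nu\Big\}.
\]
The laws of $(U_1,Y)$ form a convex set, since two spread processes can be mixed by a coin that is revealed at date one. The weak closure of this set is compact, and passing to it does not change $\Pi$, by Lemma \ref{lem:cont}. The expression in braces is continuous and affine in the law, and continuous and convex in $\psi$. The minimax theorem of \citet{sion} therefore gives
\[
\Pi=\inf_\psi\Big\{\beta(\psi)+\int\psi^*d\nu\Big\},\qquad
\beta(\psi):=\sup_U\E_\QQ[2\eta(U_1-1)+\psi(Y)].
\]
Fix $\psi$ and let $f(s)=s\psi^*(1/s)$. This function has at most linear growth, and $\int f\,d\mu=\int\psi^*d\nu$. In a finite model, \eqref{eq:num} and $\E_\QQ X=1$ yield
\[
\E_\PP\Big[2\eta\sum_iR_i-f(S_n)\Big]=\E_\QQ[2\eta(U_1-1)+XY-\psi^*(X)]\le\beta(\psi).
\]
By Lemma \ref{lem:hedge}, the claim $f+\beta(\psi)$ can be completed to a superhedge of $2\eta\sum_iR_i$. Taking the infimum over $\psi$ ends the proof.
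\end{proof}

Calibrated models can be mixed as well, so every number strictly between $P^-$ and $P^+$ is the price of the swap in one of them.

\subsection{Asymptotics for Frequent Fixings}\label{sec:limit}

\subsubsection{The Limit Problem}

Let $\mathcal M$ be the class of positive martingales on $[0,1]$, on arbitrary filtered spaces with a Brownian motion $W$, that satisfy
\[
dM_t=M_t\sigma_t\,dW_t,\qquad M_0=1,\qquad M_1\sim\mu .
\]
For $k\ge0$, the value $B(k)$ is the supremum in \eqref{eq:main} over $\mathcal M$. Each member of $\mathcal M$ satisfies
\begin{equation}\label{eq:var}
\E\int_0^1\sigma_t^2\,dt=v .
\end{equation}
Indeed, at localizing stopping times $\tau$, Jensen's inequality gives $\E\int_0^\tau\sigma_t^2dt=-2\E\log M_\tau\le v$. Thus $\int\sigma\,dW$ is square integrable, and It\^o's formula yields \eqref{eq:var}. In particular $B(k)\le\sqrt{v+k^2/4}$. Also, $B$ is Lipschitz in $k$ with constant $1/2$, as the integrand is.

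Let $\mathcal Z_k$ be the class of variables
\begin{equation}\label{eq:Zk}
Z=N_1+\frac k2\int_0^1c_t\,dt,\qquad d\langle N\rangle_t\le(1-c_t^2)\,dt,
\end{equation}
where $N$ is a continuous martingale starting at zero, and $c$ is progressively measurable with values in $[-1,1]$. This class is sub-Gaussian and invariant under $Z\mapsto-Z$. We call $Z\in\mathcal Z_k$ \emph{simple} if
\begin{equation}\label{eq:simple}
Z=\sum_{j=1}^J\Big(\sqrt{\frac{1-\gamma_j^2}{J}}\,G_j+\frac{k\gamma_j}{2J}\Big),
\end{equation}
where $G_1,\dots,G_J$ are independent standard normal variables, and $\gamma_j$ is a continuous function of $G_1,\dots,G_{j-1}$ with $\sup|\gamma_j|<1$. We regard the $G_j$ as normalized increments of a Brownian motion. A simple variable has a continuous distribution function, and its negative is simple.

\begin{lemma}\label{lem:B}
The class $\mathcal M$ is not empty, and
\[
B(k)=\sup_{Z\in\mathcal Z_k}\MC(Z)=\sup_{Z\in\mathcal Z_k\text{ simple}}\MC(Z).
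\]
\end{lemma}
\begin{proof}
We begin with the second equality. Let $Z\in\mathcal Z_k$ be coupled comonotonically with $X\sim\nu$. Adding to $N$ an integral against an independent Brownian motion leaves $\E[XZ]$ unchanged, and so does not decrease $\MC(Z)$. We may thus assume equality in \eqref{eq:Zk}. On an extension of the space, $N=\int\sqrt{1-c^2}\,dW$ for a Brownian motion $W$.

Approximate $c$ in $L^2$ by adapted step processes on grids of mesh $1/J\to0$. This approximates $Z$ in $L^2$ by variables of the form \eqref{eq:simple}, in which $G_j$ is independent of $\gamma_1,G_1,\dots,G_{j-1},\gamma_j$. Their joint law can be realized with $\gamma_j$ a Borel function of $G_1,\dots,G_{j-1}$ and of one further independent normal variable $G_0$. Use $G_0$ as the increment over an additional first interval, with $\gamma_0=0$, and replace $J$ by $J+1$. This changes the variable by $O(J^{-1/2})$ in $L^2$. Finally, approximate the Borel functions $\gamma_j$ in Gaussian measure by continuous ones with values in compact subsets of $(-1,1)$. Lemma \ref{lem:cont} gives the second equality.

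Next, let $Z$ be simple, under a measure $\QQ$, and write $N=\int\rho\,dW$ with $\rho^2+c^2=1$. The comonotone variable $X=F_\nu^{-1}(F_Z(Z))$ is a positive functional of $W$, so its conditional expectations satisfy $dX_t=X_t\sigma_tdW_t$ for some $\sigma$. Under $d\PP=X\,d\QQ$, the process $W-\int\sigma\,dt$ is a Brownian motion, and $1/X_t$ belongs to $\mathcal M$ with volatility $-\sigma$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
\E_\QQ[XZ]=\E_\PP Z=\E_\PP\int_0^1\Big(\rho_t\sigma_t+\frac k2c_t\Big)dt\le\E_\PP\int_0^1\sqrt{\sigma_t^2+k^2/4}\,dt .
\end{equation}
Hence $\MC(Z)\le B(k)$.

Conversely, let $M\in\mathcal M$ under $\PP$, and put $d\QQ=M_1d\PP$ and $X=1/M_1$. Let $(\rho,c)$ be the unit vector in the direction of $(\sigma,k/2)$, or $(1,0)$ if the latter vanishes. Then $N=-\int\rho\,(dW-\sigma dt)$ is a $\QQ$-martingale. It defines a variable $Z\in\mathcal Z_k$ for which \eqref{eq:CS} holds with equality. This proves the first equality.
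\end{proof}

\subsubsection{Motion Inside the Spread}

A process confined to the spread cannot have large fluctuations and strong serial correlation at once. The next result shows that \eqref{eq:Zk} is the exact form of this constraint. Given a spread process for $n$ dates, put
\[
Z^n=\frac{2A}{\kappa}-\frac\kappa2 .
\]

\begin{proposition}\label{prop:spread}
Let $n\to\infty$ and $\kappa\to k\in[0,\infty)$.
\begin{enumerate}[(i)]
\item For any spread processes, the sequence $Z^n$ is sub-Gaussian, and each of its limit laws is the law of a member of $\mathcal Z_k$.
\item For each simple $Z\in\mathcal Z_k$, there are spread processes with values in $\{1,e^h\}$ such that $Z^n\to Z$ in law.
\end{enumerate}
\end{proposition}
\begin{proof}
Write $\E_{i-1}$ for conditional expectation under $\QQ$ given $\mathcal F_{i-1}$, and set
\[
z_i=\frac2h\log U_i-1,\qquad \xi_i=z_i-\E_{i-1}z_i,\qquad c_i=\frac12\E_{i-1}(z_i-z_{i-1})^2-1 .
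\]
Then $z_i,c_i\in[-1,1]$ and $z_0=z_n=-1$. Define three processes on $[0,1]$ by linear interpolation of
\[
N^n_{j/n}=-\frac1{\sqrt n}\sum_{i\le j}\xi_i,\qquad
D^n_{j/n}=\frac1n\sum_{i\le j}c_i,\qquad
T^n_{j/n}=\frac1n\sum_{i\le j}\E_{i-1}\xi_i^2 .
\]
By Taylor's formula,
\[
\frac{U_i}{U_{i-1}}-1=\frac h2(z_i-z_{i-1})+\frac{h^2}8(z_i-z_{i-1})^2+O(h^3).
\]
Since $\sum_i\E_{i-1}(z_i-z_{i-1})=-\sum_i\xi_i$, we obtain, with a deterministic bound on the error,
\begin{equation}\label{eq:Zn}
Z^n=N^n_1+\frac\kappa2D^n_1+O(\kappa^2/\sqrt n).
\end{equation}

(i) As $|\xi_i|\le2$, Azuma's inequality shows that $Z^n$ is sub-Gaussian. It also shows that the fourth moment of $N^n_t-N^n_s$ is $O(|t-s|^2)$. The processes $D^n$ and $T^n$ are Lipschitz with constant one. The triple is therefore tight in the space of continuous paths. Let $(N,D,T)$ be a limit point. By uniform integrability, $N$ and $N^2-T$ are martingales in the filtration of the triple, so $T=\langle N\rangle$. Furthermore, $D=\int c\,dt$ for a progressively measurable $c$ with $|c|\le1$.

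For any real $b$ we have the identity
\[
(z_i+bz_{i-1})^2=-b(z_i-z_{i-1})^2+(1+b)^2z_{i-1}^2+(1+b)(z_i^2-z_{i-1}^2).
\]
The conditional mean of the left side is at least the conditional variance of $z_i$. With $z_{i-1}^2\le1$, this gives
\begin{equation}\label{eq:key}
\E_{i-1}\xi_i^2\le1+b^2-2bc_i+(1+b)\,\E_{i-1}(z_i^2-z_{i-1}^2).
\end{equation}
The partial sums of $\E_{i-1}(z_i^2-z_{i-1}^2)$ differ from a bounded telescoping sum by a martingale with bounded increments. Their maximum is thus $O(\sqrt n)$ in $L^2$. Summing \eqref{eq:key}, dividing by $n$ and passing to the limit, we find that almost surely, for all $s<t$ and all rational $b$,
\[
T_t-T_s\le(1+b^2)(t-s)-2b(D_t-D_s).
\]
Differentiation and minimization over $b$ yield $d\langle N\rangle_t\le(1-c_t^2)dt$. Together with \eqref{eq:Zn}, this proves (i).

(ii) Let $Z$ be given by \eqref{eq:simple}. Divide the dates $1,\dots,J\lambda$ into $J$ consecutive blocks of length $\lambda=\lfloor(n-1)/J\rfloor$. We define $z_i\in\{-1,1\}$ and variables $G_j^n$ recursively. On block $j$, evaluate $\gamma_j$ at $G^n_1,\dots,G^n_{j-1}$, and let $z$ change sign at each date with conditional probability $(1+\gamma_j)/2$. Then $c_i=\gamma_j$ and $\E_{i-1}\xi_i^2=1-\gamma_j^2$. Put
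\[
\zeta_i=-\frac{\xi_i}{\sqrt{1-\gamma_j^2}},\qquad G^n_j=\frac1{\sqrt\lambda}\sum_{i\text{ in block }j}\zeta_i .
\]
On the remaining dates, of which there are at most $J$, set $z_i=-1$.

The $\zeta_i$ are uniformly bounded, with conditional mean zero and conditional variance one, so Lindeberg's argument applies. Let $\Theta$ be a function on $\mathbb R^J$ that is bounded together with its first three derivatives. Let $\Theta_i$ be the conditional mean of $\Theta(G^n)$ given $\mathcal F_i$ after $\zeta_{i+1},\zeta_{i+2},\dots$ have been replaced by independent standard normal variables. Taylor's formula gives $\E_{i-1}\Theta_i-\Theta_{i-1}=O(n^{-3/2})$. Consequently, uniformly in $i$ and in the sample point,
\begin{equation}\label{eq:lind}
\E_i\Theta(G^n)-\Theta_i=O(n^{-1/2}),\qquad \Theta_i-\Theta_{i-1}=O(n^{-1/2}),
\end{equation}
where the second estimate uses only that $\Theta$ is Lipschitz. For $i=0$, the first estimate shows that $G^n\to G$ in law. The claim follows from \eqref{eq:Zn} and the continuity of the $\gamma_j$.
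\end{proof}

\subsubsection{The Price Interval}

\begin{theorem}\label{thm:main}
Let $n\to\infty$, and let $\eps$ depend on $n$ in such a way that $\kappa$ stays bounded. Then
\[
P^\pm=v+\frac{\kappa^2}2\pm\kappa B(\kappa)+o(\kappa).
\]
In particular, if $\kappa\to k$, then
\begin{equation}\label{eq:limits}
\begin{aligned}
P^+&\to\sup_{\mathcal M}\E\int_0^1\Big(\sqrt{\sigma_t^2+k^2/4}+\frac k2\Big)^2dt,\\
P^-&\to\inf_{\mathcal M}\E\int_0^1\Big(\sqrt{\sigma_t^2+k^2/4}-\frac k2\Big)^2dt .
\end{aligned}
\end{equation}
\end{theorem}
\begin{proof}
As $\nu$ has mean one, \eqref{eq:exact} reads
\[
P^\pm=v+\frac{\kappa^2}2\pm\kappa\sup_U\MC(\pm Z^n).
\]
Since $B$ is continuous, it suffices to show that both suprema tend to $B(k)$ along each subsequence with $\kappa\to k$. Apply Proposition \ref{prop:spread}(i) to nearly optimal spread processes. By the symmetry of $\mathcal Z_k$ and Lemmas \ref{lem:cont} and \ref{lem:B}, the upper limits are at most $B(k)$. Now apply Proposition \ref{prop:spread}(ii) to $\pm Z$, with $Z$ simple. It shows that the lower limits are at least $\MC(Z)$, hence at least $B(k)$. Formula \eqref{eq:limits} follows on expanding the squares and using \eqref{eq:var}.
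\end{proof}

\begin{corollary}\label{cor:regimes}
Let $n\to\infty$. Both prices $P^\pm$ converge to $v$ if and only if $\kappa\to0$. If $\kappa\to\infty$, in particular if $\eps$ is fixed, then $P^-\to0$ and $P^+\to\infty$.
\end{corollary}
\begin{proof}
If $\kappa\to0$, the theorem gives convergence to $v$. Suppose that $\kappa\ge k>0$ along a subsequence. The interval $[P^-,P^+]$ grows with the spread, so it contains the interval for $h=k/\sqrt n$. The ends of the latter converge to the limits in \eqref{eq:limits}. The upper one is at least $v+k^2$. The lower one tends to zero as $k\to\infty$, by dominated convergence for any fixed member of $\mathcal M$. Finally, $P^-\ge0$ because $\RV\ge0$.
\end{proof}

\subsection{Explicit Prices and Hedges}\label{sec:explicit}

\subsubsection{The Log Contract Alone}

Let $P^\pm_{\log}$ be the prices of $\RV$ when $f$ is restricted to linear combinations of $1$, $s$ and $\log s$. They depend on the smile only through $v$. Put
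\[
t_\pm=\sqrt{v+\kappa^2/4}\pm\kappa/2,\qquad\text{so that}\qquad t_\pm^2\mp\kappa t_\pm=v .
\]

\begin{proposition}\label{prop:log}
For all $n\ge2$ and $\eps<1/2$,
\begin{equation}\label{eq:nonasy}
(1-\eps)\,t_-^2\le P^-_{\log}\le P^-\le P^+\le P^+_{\log}\le\frac{t_+^2}{1-2\eps}.
\end{equation}
The outer bounds are enforced by hedges that restore a constant amount in the stock at every fixing. If $n\to\infty$ with $\kappa$ bounded, then
\[
P^\pm_{\log}=t_\pm^2+o(\kappa),\qquad \sqrt{P^+_{\log}}-\sqrt{P^-_{\log}}=\kappa+o(\kappa).
\]
\end{proposition}
\begin{proof}
Let $R=e^r-1$. Differentiation shows that $r^2\le\ell(r)$ for $r\ge0$ and $R^2\le\ell(r)$ for $r\le0$. As $\ell=2(R-r)$, it follows that
\[
2R^+-r\le\sqrt\ell+\ell,\qquad 2R^-+r\le\sqrt\ell .
\]
Take $f(s)=-(2-\eps)\log s$, which costs $(1-\eps/2)v$, and $\varphi_i=2/S_i$. The trade at date $i$ costs $2\eps R_i^+$, and for the opposite holdings it costs $2\eps R_i^-$. For each $t>0$,
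\[
\eps\sum_i\sqrt{\ell(r_i)}\le\kappa\sqrt{\RV}\le\frac{\kappa}{2t}\RV+\frac{\kappa t}2 .
\]
Put $b_\pm=1\mp\kappa/(2t_\pm)$. Then, on every path,
\begin{align*}
w(f,\varphi)&\ge\RV-\eps\sum_i(2R_i^+-r_i)\ge(b_+-\eps)\RV-\kappa t_+/2,\\
w(-f,-\varphi)&\ge-\RV-\eps\sum_i(2R_i^-+r_i)\ge-b_-\RV-\kappa t_-/2 .
\end{align*}
We have $v\pm\kappa t_\pm/2=b_\pm t_\pm^2$, as well as $b_+\ge1/2$ and $v\le2b_-t_-^2$. Adding cash and scaling the two hedges gives
\[
P^+_{\log}\le\frac{b_+t_+^2}{b_+-\eps}\le\frac{t_+^2}{1-2\eps},\qquad
P^-_{\log}\ge t_-^2-\frac{\eps v}{2b_-}\ge(1-\eps)t_-^2 .
\]
The inner inequalities in \eqref{eq:nonasy} follow from the definitions and Theorem \ref{thm:dual}.

For sharpness, replace $\mu$ by the lognormal law with the same $v$, which does not change $P^\pm_{\log}$. Constant volatility then shows that $B(\kappa)=\sqrt{v+\kappa^2/4}$, and Theorem \ref{thm:main} gives $P^\pm=t_\pm^2+o(\kappa)$. Since $\eps\le\kappa/\sqrt n$, the claim follows from \eqref{eq:nonasy}.
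\end{proof}

\subsubsection{The Full Smile}

The function $d$ in \eqref{eq:B0} is nonincreasing, with values in $[-\infty,\infty]$, and we put $\Phi'(\pm\infty)=0$. For a lognormal smile it is the usual $d_1$ of the Black-Scholes formula. We call the smile \emph{regular} if $d$ is finite and continuously differentiable, and if there are constants $0<\underline\sigma\le\overline\sigma$ with
\[
1/\overline\sigma\le-Kd'(K)\le1/\underline\sigma,\qquad K>0 .
\]

\begin{proposition}\label{prop:smile}
\begin{enumerate}[(i)]
\item For every smile, $B(0)$ is given by \eqref{eq:B0}, and
\begin{equation}\label{eq:sandwich}
\sqrt{B(0)^2+k^2/4}\le B(k)\le\min\Big\{B(0)+\frac k2,\ \sqrt{v+k^2/4}\Big\}.
\end{equation}
Moreover, $B(k)=\sqrt{v+k^2/4}$ if and only if $\mu$ is lognormal.
\item For a regular smile, $B(k)\le B(0)+k^2/(8\underline\sigma)$.
\item For a regular smile, let $n\to\infty$ and $\kappa\to0$. Then $\pm\RV$ has a superhedge of cost $\pm P^\pm+o(\kappa)$ whose static part satisfies
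\[
f''(K)=\pm\frac2{K^2}+\kappa\frac{|d'(K)|}K .
\]
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Let $Z=N_1\in\mathcal Z_0$. Adding an integral against an independent Brownian motion turns $N$ into a Brownian motion. Thus $Z$ is a conditional expectation of a standard normal variable $G$, and $\MC(Z)\le\MC(G)$, as in the proof of Lemma \ref{lem:B}. Since $G\in\mathcal Z_0$, we have $B(0)=\MC(G)$. For $X$ comonotone with $G$,
\[
B(0)=\int_0^\infty\E[G1_{\{X>x\}}]\,dx=\int_0^\infty\Phi'\big(\Phi^{-1}(F_\nu(x))\big)\,dx .
\]
For almost all $K$ we have $F_\nu(1/K)=\int_{s>K}s\,\mu(ds)=C(K)-KC'(K+)$. The substitution $x=1/K$ gives \eqref{eq:B0}.

The bounds \eqref{eq:sandwich} follow from Jensen's inequality, from \eqref{eq:var}, and from $\sqrt{\sigma^2+k^2/4}\le|\sigma|+k/2$. Suppose that $B(k)=\sqrt{v+k^2/4}$. Along a maximizing sequence, the variance of $\sqrt{\sigma^2+k^2/4}$ under $dt\otimes d\PP$ then tends to zero. Hence $\sigma^2\to v$ in $L^1$ and $|\sigma|\to\sqrt v$ in $L^2$. We may take $\sigma\ge0$ by changing $W$, and then $\log M_1-(\sqrt vW_1-v/2)\to0$ in $L^1$. So $\mu$ is lognormal. The converse was shown in the previous proof.

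(ii) Let $q=F_\nu^{-1}\circ\Phi$, so that $d(1/q(z))=z$. Regularity means that $\underline\sigma\le(\log q)'\le\overline\sigma$. Put $\psi(z)=\int_0^zq$, and let $\psi^*$ now denote its convex conjugate over $\mathbb R$, which is finite on $(0,\infty)$. As $\psi^*(q(z))=zq(z)-\psi(z)$,
\begin{equation}\label{eq:pot}
\E\psi(G)+\int\psi^*d\nu=B(0).
\end{equation}
Since $q(z)e^{-\underline\sigma z}$ is nondecreasing, $\psi$ is an increasing convex function of $e^{\underline\sigma z}$. Let $Z$ be simple, driven by $W$, and put $G=N_1+\int_0^1c\,dW'$ with an independent Brownian motion $W'$. This variable is standard normal. From $kc/2\le k^2/(8\underline\sigma)+\underline\sigma c^2/2$ we get
\[
\widehat Z:=Z-\frac{k^2}{8\underline\sigma}\le N_1+\frac{\underline\sigma}2\int_0^1c_t^2dt=\frac1{\underline\sigma}\log\E[e^{\underline\sigma G}\mid W].
\]
Jensen's inequality gives $\E\psi(\widehat Z)\le\E\psi(G)$. By Fenchel's inequality and \eqref{eq:pot}, $\MC(\widehat Z)\le B(0)$. Lemma \ref{lem:B} now yields (ii).

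(iii) Let $g(s)=s\psi^*(1/s)\ge0$. From $(\psi^*)'(x)=d(1/x)$ we obtain $g''(K)=-d'(K)/K$. In every finite model, by \eqref{eq:num},
\[
\E_\PP\Big[\pm2\sum_iR_i-\kappa g(S_n)\Big]=\kappa\,\E_\QQ\Big[\pm\frac{2A}\kappa X-\psi^*(X)\Big]\le\kappa\beta_n,
\]
where $\beta_n=\sup_U\E_\QQ\psi(\pm2A/\kappa)$. By Lemma \ref{lem:hedge}, the claim $f=\mp2\log+\kappa(g+\beta_n)$ can be completed to a superhedge of $\pm\RV$. By Proposition \ref{prop:spread}(i), the variables $\pm2A/\kappa$ are sub-Gaussian and their limit laws belong to $\mathcal Z_0$. As $\psi$ is convex and grows at most exponentially, $\limsup\beta_n\le\E\psi(G)$. By \eqref{eq:pot}, the hedge costs at most $\pm v+\kappa B(0)+o(\kappa)$, which equals $\pm P^\pm+o(\kappa)$ by Theorem \ref{thm:main}.
\end{proof}

\subsubsection{Squared Log Returns}

Traded swaps usually pay $\sum_ir_i^2$. Even without costs, the classical hedge reproduces this payoff only up to a cubic error. Indeed,
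\begin{equation}\label{eq:cubic}
\Big|\sum_ir_i^2-\RV\Big|\le\frac{\mathcal E}3,\qquad \mathcal E:=\sum_i|r_i|^3e^{|r_i|}.
\end{equation}
If an error of this kind is tolerated, the limits of the price bounds are unchanged. In other words, the gap between them does not rest on jumps.

\begin{proposition}\label{prop:sq}
Suppose that $\int s^p\mu(ds)<\infty$ for all real $p$. If $n\to\infty$ and $\kappa\to k<\infty$, then
\[
P^\pm\Big(\sum_ir_i^2\mp\mathcal E\Big)\to v+\frac{k^2}2\pm kB(k).
\]
\end{proposition}
\begin{proof}
By \eqref{eq:cubic}, the upper price is at most $P^+$ and the lower price is at least $P^-$. For the opposite bounds, fix a simple $Z$. Take the spread processes of Proposition \ref{prop:spread}(ii) with $\pm Z^n\to Z$, and let $X\sim\nu$ be comonotone with $\pm Z^n$. In the calibrated models given by Lemma \ref{lem:num}, $\E_\PP\RV\to v+k^2/2\pm k\MC(Z)$. By Lemmas \ref{lem:weak} and \ref{lem:B}, it suffices to prove that $\E_\PP\mathcal E\to0$ in these models.

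Since $F_Z$ is continuous, the distribution functions of $\pm Z^n$ converge to it uniformly. Hence $(X,G^n)$ converges in law under $\QQ$ to $(X^\infty,G)$, where $X^\infty=F_\nu^{-1}(F_Z(Z))$ is a square integrable function of $G$. Given $\delta>0$, choose $\Theta$ as in \eqref{eq:lind} with $\|X^\infty-\Theta(G)\|_2<\delta$. The law of $X$ does not depend on $n$, so $\|X-\Theta(G^n)\|_2<\delta$ for large $n$. By \eqref{eq:lind}, the increments of the martingale $\E_i\Theta(G^n)$ tend to zero uniformly. Doob's inequality now shows that $X_i=\E_iX$ satisfies
\[
\max_i|X_i-X_{i-1}|\to0\quad\text{in }\QQ\text{-probability}.
\]
Put $\Xi=\max_i\max(X_i,1/X_i)$. All real moments of $\nu$ are finite. By the inequalities of Jensen, Doob and Burkholder, both $\Xi$ and $\sum_i(X_i-X_{i-1})^2$ are therefore bounded in every $L^p(\QQ)$, $p<\infty$. From $S_i=U_i/X_i$ we get $|r_i|\le h+\Xi|X_i-X_{i-1}|$ and $e^{|r_i|}\le e^h\Xi^2$. Consequently,
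\[
\E_\PP\mathcal E=\E_\QQ[X\mathcal E]\le4e^h\,\E_\QQ\Big[\Xi^3nh^3+\Xi^6\max_i|X_i-X_{i-1}|\sum_i(X_i-X_{i-1})^2\Big].
\]
The integrand is uniformly integrable and tends to zero in probability, as $nh^3=\kappa^3/\sqrt n$.
\end{proof}

\section{Discussion}\label{sec:disc}

Each of the three terms in \eqref{eq:main} has a financial meaning. The first is Neuberger's price. The second is the variance $nh^2/2$ that independent bounces across the spread add to a price series, as in \citet{roll}. The third is the half-width of the price interval. For small $\kappa$, it is the largest expected cost of rebalancing the classical hedge that is compatible with the smile. This cost is proportional to volatility rather than to variance, which is why the martingale of maximal average volatility appears.

Proposition \ref{prop:log} gives a rule of thumb. With the log contract as the only option, the price interval has an asymptotic width, in annualized volatility, of $\eps$ times the square root of the number of fixings per year. It depends on neither the maturity nor the level of volatility. For daily fixings and a spread of ten basis points, this is about $1.6$ volatility points. The geometric mean of the two ends remains the frictionless volatility. By Proposition \ref{prop:smile}, the other options narrow the interval at leading order exactly when the smile is not flat. For regular smiles, replacing $B(\kappa)$ by the explicit integral $B(0)$ changes the bounds by $O(\kappa^3)$ only.

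The conclusions differ from those for expected tracking costs in a known model. There the loss is of order $\eps^{2/3}$ \citep{rog}, and resetting the position to its target costs twice as much as minimal trading in the same region \citep{may}. Here the relevant parameter is $\eps\sqrt n$. With the log contract alone, a full reset at every fixing is asymptotically optimal, once the notional has been adjusted in the manner of \citet{lel}. A no-trade region gains nothing at this order. Corollary \ref{cor:regimes} also bears on contract design: when $n$ grows faster than $\eps^{-2}$, option prices no longer constrain the price of realized variance.

Some questions remain. We give no rate for the term $o(\kappa)$, and for $k>0$ and a smile that is not flat we bound $B(k)$ but have no closed form for it. Options of one maturity only are used, and they trade without costs. For squared log returns we tolerate the cubic error. Removing this tolerance would require combining the present effect with the jump risk quantified by \citet{hk}.

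\theendnotes

\end{document}
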